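\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\inter}{\mathrm{int}}

\title{Convex Compositions of Fully Linear Models\\ without the Chain Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-based methods in derivative-free optimization replace the objective
function by an approximation whose error can be controlled. For the
composition of a convex function with a smooth map, Hare showed that fully
linear models of the inner map yield second order error in the function
values and, at the centre of the models, first order error in the
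subdifferential. His proof of the subdifferential bound rests on the nonsmooth
chain rule. We give a self-contained proof that obtains the same constant and
uses no subdifferential calculus and no separation theorem. A subgradient of
one function is turned into a subgradient of the other by one explicit
correction, along the direction in which it most violates the required
inequality. We also close a small gap in the proof of the function value
bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

Derivative-free optimization (DFO) deals with problems in which the objective
function can be evaluated but its derivatives are out of reach. A model-based
method fits an approximation to sampled values and takes its steps from that
approximation. The usual standard of accuracy is the {\em fully linear model}
\cite{CSV09}: on a ball of radius $\Delta$, values are correct to order
$\Delta^2$ and gradients to order $\Delta$.

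This standard cannot be applied directly to a nonsmooth objective. However, if
$f=g\circ F$ with $g$ convex and $F$ smooth, then one can model $F$ by
$\tilde F_\Delta$ and work with $\tilde f_\Delta=g\circ\tilde F_\Delta$. Hare
and Nutini \cite{HN13} modelled the components of $F$ when $g$ is the
max-function, and Larson, Menickelly, and Wild \cite{LMW16} did so when $g$ is
the $\ell_1$ norm; see \cite[\S 5.3]{LMW19} for a survey. Hare \cite{Hare17}
treated every convex lower semi-continuous (lsc) function $g$. He bounded the
error in the function values \cite[Thm 1]{Hare17} and, for models that are
exact at their centre $\bar x$, the error in the subdifferential at $\bar x$
\cite[Thm 2]{Hare17}.

The second result is the substantial one. In \cite{Hare17}, its difficulty is
carried by the chain rule
$\partial f(\bar x)=\nabla F(\bar x)^\top\partial g(F(\bar x))$, quoted from
\cite[Thm 10.6]{RW98}. A subgradient $v$ is lifted to a multiplier
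$w\in\partial g(F(\bar x))$, this multiplier is mapped back by the Jacobian of
the model, and a second quoted theorem bounds $\|w\|$. The existence of $w$ is
a duality theorem. Even for affine $F$, the streamlined treatment in
\cite[Thm 7.2]{MN15} reaches it through an intersection rule for normal cones.
Another standard route would be to identify directional derivatives with
support functions, and then to express the Hausdorff distance through support
functions \cite[Ch.\ V--VI]{HL93}. That route rests on the duality between
sublinear functions and convex sets.

In this paper we show that neither piece of theory is needed. We do not
reprove the chain rule, and we never lift $v$ to a multiplier. Instead, we test
$v$ against the subgradient inequalities of the model. If the worst violation
has size $r$ and occurs in direction $e$, then
\[
\tilde v=v-re
\]
is a subgradient of the model. One line of inequalities verifies this, and a
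second line bounds $r$.

The ingredients are classical. Linearizing the inner map is standard in
composite optimization \cite{Burke85}. The formula for $\tilde v$ is the
familiar relation between the steepest descent direction and the shortest
subgradient \cite[Ch.\ VIII]{HL93}, which is usually deduced from duality and
is checked directly here. Borwein \cite{Borwein82} gave a different
construction of subgradients from directional derivatives that also avoids
separation. Our contribution is the resulting short proof of Hare's theorem
from the definitions.

Section \ref{sec:notation} fixes notation and recalls, with proofs, two
elementary facts about convex functions. Section \ref{sec:values} treats
function values and Section \ref{sec:subdiff} treats subdifferentials. No
cited result is used in any proof.

\section{Fully Linear Models and Convex Preliminaries}\label{sec:notation}

Norms are Euclidean, $B_\Delta(\bar x)$ is the ball of radius $\Delta$ about
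$\bar x$, and $\nabla F(\bar x)$ is the Jacobian, with rows
$\nabla F_i(\bar x)^\top$. As in \cite{Hare17}, $\partial f$ denotes the
{\em regular subdifferential}: $v\in\partial f(\bar x)$ means that
\[
f(\bar x+d)\geq f(\bar x)+v^\top d+o(\|d\|)\qquad\mbox{as } d\to0 .
\]

\begin{definition}[Fully Linear Models]
Let $F:\R^n\to\R^m$ be $\mathcal C^1$, let $\bar x\in\R^n$, and let
$\bar\Delta>0$. The $\mathcal C^1$ maps $\tilde F_\Delta:\R^n\to\R^m$,
$\Delta\in(0,\bar\Delta)$, are {\em fully linear models of $F$ at $\bar x$
with constants $\kappa_F,\kappa_G>0$} if
\[
|F_i(y)-\tilde F_{i,\Delta}(y)|\leq\kappa_F\Delta^2
\qquad\mbox{and}\qquad
\|\nabla F_i(y)-\nabla\tilde F_{i,\Delta}(y)\|\leq\kappa_G\Delta
\]
whenever $1\leq i\leq m$, $\Delta\in(0,\bar\Delta)$, and
$y\in B_\Delta(\bar x)$.
\end{definition}

Let $g:\R^m\to\R\cup\{\infty\}$ be convex and let $\bar z\in\inter(\dom(g))$.
The two textbook facts below come from the observation that the difference
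quotient $(g(a+tu)-g(a))/t$ is nondecreasing in $t>0$.

First, there are $\rho,L>0$ such that
\begin{equation}\label{eq:lip}
|g(a)-g(b)|\leq L\|a-b\|\qquad\mbox{for all } a,b\in B_\rho(\bar z).
\end{equation}
To see this, take a closed cube in $\dom(g)$ with centre $\bar z$ and side
$4\rho$. On the cube, $g$ is at most its largest value $C$ at a vertex, and so
at least $c=2g(\bar z)-C$ by reflection through $\bar z$. A segment from $a$ to
$b\neq a$ in $B_\rho(\bar z)$ can be prolonged by length $\rho$ within the
cube, so $(g(b)-g(a))/\|b-a\|\leq(C-c)/\rho$.

Second, the directional derivative
\begin{equation}\label{eq:p}
p(u)=\lim_{t\searrow0}\frac{g(\bar z+tu)-g(\bar z)}{t}
\qquad\mbox{exists and satisfies}\qquad
p(u)\leq g(\bar z+u)-g(\bar z).
\end{equation}
By \eqref{eq:lip}, $p$ is finite and $L$-Lipschitz. It is also
{\em sublinear}: $p(tu)=tp(u)$ for $t\geq0$, and $p(u+u')\leq p(u)+p(u')$
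because
$g(\bar z+t(u+u'))\leq\frac12g(\bar z+2tu)+\frac12g(\bar z+2tu')$.

\section{Function Value Bounds}\label{sec:values}

We begin with \cite[Thm 1]{Hare17}. The argument here is Hare's Lipschitz
estimate, applied on a set that contains the values of both $F$ and its models.

\begin{theorem}[Function Value Bound]\label{thm:values}
Let $g:\R^m\to\R\cup\{\infty\}$ be convex, let $F:\R^n\to\R^m$ be
$\mathcal C^1$, and let $\bar z=F(\bar x)\in\inter(\dom(g))$. Let
$\{\tilde F_\Delta:\Delta\in(0,\bar\Delta)\}$ be fully linear models of $F$ at
$\bar x$ with constants $\kappa_F,\kappa_G$. Put $f=g\circ F$ and
$\tilde f_\Delta=g\circ\tilde F_\Delta$, and take $L$ from \eqref{eq:lip}.
Then, for some $\bar\Delta_f>0$,
\[
|f(y)-\tilde f_\Delta(y)|\leq L\sqrt m\,\kappa_F\,\Delta^2
\qquad\mbox{for all }\Delta\in(0,\bar\Delta_f),\ y\in B_\Delta(\bar x).
\]
\end{theorem}

\begin{proof}
For $y\in B_\Delta(\bar x)$ we have
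$\|F(y)-\tilde F_\Delta(y)\|\leq\sqrt m\,\kappa_F\Delta^2$. Since $F$ is
continuous, once $\Delta$ is small enough both $F(y)$ and $\tilde F_\Delta(y)$
lie in $B_\rho(\bar z)$ for all such $y$. Now apply \eqref{eq:lip}.
\end{proof}

The proof in the arXiv version of \cite{Hare17} takes $L$ to be a Lipschitz
constant of $g$ on the image under $F$ of a ball, and arrives at the bound
$Lm\kappa_F\Delta^2$. That image need not contain $\tilde F_\Delta(y)$. The
statement of \cite[Thm 1]{Hare17} is unaffected, but this choice of constant
can fail.

\begin{example}[The image of $F$ is not enough]
Let $g(z)=|z_1|+3|z_2|$, and for $x\in\R$ let $F(x)=(x,0)$ and
$\tilde F_\Delta(x)=(x,\Delta^2)$, so that $\kappa_F=1$. On the image of $F$
the function $g$ is $1$-Lipschitz, which would give the bound $2\Delta^2$. The
true error is $3\Delta^2$.
\end{example}

\section{Subdifferential Bounds}\label{sec:subdiff}

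We come to the main result, \cite[Thm 2]{Hare17}. Lower semi-continuity of $g$
is not required.

\begin{theorem}[Subdifferential Bound]\label{thm:subdiff}
In the setting of Theorem \ref{thm:values}, assume also that
$\tilde F_\Delta(\bar x)=F(\bar x)$. Put $M=\max_{\|u\|\leq1}p(u)$ and
$\kappa_g=M\sqrt m\,\kappa_G$. Then, for every $\Delta\in(0,\bar\Delta)$,
\begin{enumerate}
\item each $v\in\partial f(\bar x)$ is within distance $\kappa_g\Delta$ of
some $\tilde v\in\partial\tilde f_\Delta(\bar x)$, and
\item each $\tilde v\in\partial\tilde f_\Delta(\bar x)$ is within distance
$\kappa_g\Delta$ of some $v\in\partial f(\bar x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $A=\nabla F(\bar x)$ and $\tilde A=\nabla\tilde F_\Delta(\bar x)$. By
\eqref{eq:lip}, $f(\bar x+d)=g(\bar z+Ad)+o(\|d\|)$. Hence
\begin{equation}\label{eq:test}
v\in\partial f(\bar x)
\quad\Longleftrightarrow\quad
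v^\top d\leq p(Ad)\ \mbox{ for all } d.
\end{equation}
Indeed, for $\Rightarrow$, replace $d$ by $td$ in the definition of
$\partial f(\bar x)$, divide by $t$, and let $t\searrow0$. For $\Leftarrow$,
use the inequality in \eqref{eq:p}. Since $\tilde F_\Delta(\bar x)=\bar z$, the
same equivalence holds with $\tilde f_\Delta,\tilde A$ in place of $f,A$.

Fix $v\in\partial f(\bar x)$. Let $e$ maximize the continuous function
\[
\varphi(d)=v^\top d-p(\tilde Ad)
\]
over $\|d\|\leq1$, and put $r=\varphi(e)\geq\varphi(0)=0$ and
$\tilde v=v-re$. As $-\varphi$ is sublinear, for every $d$ and every $t>0$,
\begin{equation}\label{eq:key}
r+t\varphi(d)\ \leq\ \varphi(e+td)\ \leq\ r\|e+td\|
\ \leq\ r\Bigl(1+t\,e^\top d+\tfrac12t^2\|d\|^2\Bigr),
\end{equation}
where the last step uses $s\leq(1+s^2)/2$ and $\|e\|\leq1$. Subtracting $r$,
dividing by $t$, and letting $t\searrow0$ gives $\varphi(d)\leq r\,e^\top d$,
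that is, $\tilde v^\top d\leq p(\tilde Ad)$. Thus
$\tilde v\in\partial\tilde f_\Delta(\bar x)$. Moreover, by \eqref{eq:test} and
sublinearity,
\begin{equation}\label{eq:size}
\|v-\tilde v\|\ \leq\ r\ \leq\ p(Ae)-p(\tilde Ae)
\ \leq\ M\|(A-\tilde A)e\|\ \leq\ M\sqrt m\,\kappa_G\Delta,
\end{equation}
since each of the $m$ rows of $A-\tilde A$ has norm at most $\kappa_G\Delta$.
This proves the first claim. Exchanging $A$ and $\tilde A$ proves the second.
\end{proof}

The statement of \cite[Thm 2]{Hare17} asks only that some $\kappa_g$ exist, so
it is now proved in full. The proof there gives our formula for $\kappa_g$ with
$\sup\{\|w\|:w\in\partial g(\bar z)\}$ in place of $M$. These two numbers are
equal, so nothing has been lost in the constant. To check this, note that by
\eqref{eq:test} for the identity map, $w\in\partial g(\bar z)$ exactly when
$w^\top d\leq p(d)$ for all $d$. Any such $w$ has
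$\|w\|^2\leq p(w)\leq M\|w\|$. Conversely, if $\|u\|\leq1$ and $p(u)=M$, then
as in \eqref{eq:key},
\[
M-tp(d)\ \leq\ p(u-td)\ \leq\ M\Bigl(1-t\,u^\top d+\tfrac12t^2\|d\|^2\Bigr).
\]
Hence $Mu^\top d\leq p(d)$ for all $d$, so $Mu\in\partial g(\bar z)$, and
$\|Mu\|\geq p(u)=M$.

The correction is also the smallest possible. Any
$v'\in\partial\tilde f_\Delta(\bar x)$ satisfies
$r\leq(v-v')^\top e\leq\|v-v'\|$, so $\tilde v$ is the subgradient of the model
nearest to $v$. The next example shows that the constants in both theorems are
attained.

\begin{example}[Sharpness]
Let $n=1$, $\bar x=0$, $g(z)=z_1+\dots+z_m$, $F\equiv0$, and
$\tilde F_\Delta(x)=(\Delta x,\dots,\Delta x)$. We may take
$\kappa_F=\kappa_G=1$ and $L=M=\sqrt m$. The supremum of
$|f-\tilde f_\Delta|$ over $B_\Delta(0)$ is $m\Delta^2$, while
$\partial f(0)=\{0\}$ and $\partial\tilde f_\Delta(0)=\{m\Delta\}$.
\end{example}

Neither $F(\bar x)\in\inter(\dom(g))$ nor $\tilde F_\Delta(\bar x)=F(\bar x)$
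can be dropped from Theorem \ref{thm:subdiff}, and its conclusion can fail at
points other than $\bar x$; see \cite[Examples 2--4]{Hare17}.

\section{Conclusions and Extensions}\label{sec:conclusions}

Both error bounds of \cite{Hare17} have been derived from the definitions. For
the subdifferential bound, one maximization over the unit ball takes the place
of the chain rule and of the boundedness theorem for $\partial g$.

The order of accuracy enters each proof only once. If the component errors are
$\kappa_F\Delta^\Gamma$ and $\kappa_G\Delta^\Upsilon$ with $\Gamma,\Upsilon>0$,
as for fully quadratic models, then the same proofs give
$L\sqrt m\,\kappa_F\Delta^\Gamma$ and $M\sqrt m\,\kappa_G\Delta^\Upsilon$. This
recovers the extension in \cite[\S 5]{Hare17}.

Finally, because no multiplier passes from one function to the other, the outer
functions need not be the same. Let $\tilde f=\tilde g\circ\tilde F$, where
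$\tilde g$ is convex, $\tilde F$ is smooth, and
$\tilde F(\bar x)\in\inter(\dom(\tilde g))$. Suppose that
$|f(y)-\tilde f(y)|\leq\varepsilon\|y-\bar x\|$ for $y$ near $\bar x$. Run the
proof of Theorem \ref{thm:subdiff} with $\tilde p(\tilde Ad)$ in place of
$p(\tilde Ad)$, where $\tilde p$ is the directional derivative of $\tilde g$ at
$\tilde F(\bar x)$ and $\tilde A=\nabla\tilde F(\bar x)$. The quantity
$p(Ae)-\tilde p(\tilde Ae)$ that now appears in \eqref{eq:size} is the
directional derivative of $f-\tilde f$ at $\bar x$ along $e$, so its absolute
value is at most $\varepsilon$. Hence each point of $\partial f(\bar x)$ is
within $\varepsilon$ of a point of $\partial\tilde f(\bar x)$, and conversely.

\end{document}
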